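# ROBUST NASH LEARNING FROM HUMAN FEEDBACK HAS OPTIMAL RATE $\exp(-\Theta(T^{1/(d-1)}))$ UNDER $d$-DIMENSIONAL PREFERENCE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust Nash learning from human feedback (NLHF) asks for a policy with the best KL-regularized win rate against a worst-case opponent and a worst-case preference kernel. For an affine family of kernels over a $d$-dimensional convex set, a recent Mirror-Prox method attains saddle gap $O(\log T/T)$ after $T$ evaluations of the preference model. We determine the optimal rate for the same evaluations. For every fixed $d\ge2$ and regularization level $\tau\in(0,1]$, accuracy $\varepsilon$ takes $\Theta(\log^{d-1}(1/\varepsilon))$ evaluations, so the optimal gap is $\exp(-\Theta(T^{1/(d-1)}))$. The upper bound comes from a deterministic moment-matching method. It is polynomial in $1/\tau$, does not depend on the number of responses or on the reference policy, and allows nonconvex uncertainty sets. The lower bound holds for randomized algorithms, convex sets and reciprocal kernels. The exponent is $d-1$ because the worst scenarios lie on a level set of an analytic function, however irregular the uncertainty set may be.

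## 1 INTRODUCTION

NLHF aligns a policy by solving a regularized game whose payoff is a pairwise preference probability (Munos et al., 2024). When that probability is uncertain, one can let the adversary choose the preference kernel as well as the competing policy (Gupta et al., 2025; Ahmed et al., 2026). Anonymous (2027) showed that this robust game becomes convex–concave once the adversary plays a joint law over scenarios and responses. Their Exact Joint Entropic Mirror-Prox (EJMP) has gap $O((R+d\log T)/T)$ for affine kernels on a compact convex set of dimension $d$. Here $R=\log(1/\min_i r_i)$ and $r$ is the reference policy.

With a single kernel, the regularized game can be solved at a linear rate. The robust game has no curvature in the scenario weights, and general-purpose methods give only polynomial rates for it. We ask how many evaluations of the preference model it really requires. Our contributions are the following.

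**An algorithm that pays once for each adversarial direction.** We replace the adversary's proximal step by a moment-matching step. For any compact family of kernels, the method uses $O(\tau^{-4}\log(1/(\tau\varepsilon))+N/\tau)$ evaluations, where $N$ is the approximate dimension of the scores of nearly worst scenarios (Theorem 3.2). The two terms add, which is needed for the sharp rate.

**Stretched-exponential convergence under continuous uncertainty.** For affine kernels we prove $N=O_d(\tau^{-d}\log^{d-1}(1/\varepsilon))$, without any nondegeneracy assumption. For fixed $d$ and $\tau$, this improves $O(\log T/T)$ to $\exp(-\Omega(T^{1/(d-1)}))$ (Theorem 4.2). For uncertain mixtures of three evaluators, the setting of the continuous experiment of Anonymous (2027), the rate is linear.

**A matching lower bound.** Every randomized algorithm needs $\Omega_d(\log^{d-1}(\tau/\varepsilon))$ evaluations, even if it outputs only a policy and no certificate (Theorem 5.2). The dependence on $\varepsilon$ is therefore settled up to a constant factor.

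These results count evaluations of the preference model. Between evaluations our method solves a convex program that is more expensive than an EJMP update; see Remark 2.

### 1.1 Related Work

**Nominal and robust Nash alignment.** Linear rates for a fixed kernel use the regularization of both players (Cen et al., 2021; Tiapkin et al., 2025). Under uncertainty, Gupta et al. (2025) optimize a surrogate, and Ahmed et al. (2026) prove an $O(1/\sqrt T)$ rate for a proxy game. The closest work is Anonymous (2027). We use their joint formulation and their gap certificate, and we improve their Theorem 5.1.

**Faster saddle-point methods.** One-sided strong concavity permits $O(1/T^2)$ rates (Chambolle & Pock, 2016). Finite matrix games can be solved with $\widetilde O(\varepsilon^{-2/3})$ matrix–vector products (Karmarkar et al., 2026), and Chizat (2021) obtains polynomial rates for gradient methods over measures. A maximum of finitely many smooth strongly convex functions can be minimized at a linear rate if every component gradient is evaluated at each step (Nesterov, 2004, Section 2.3). On a discretization of the uncertainty set, each such step costs a power of $1/\varepsilon$ evaluations. We know of no earlier bound for continuous robust NLHF that is polylogarithmic in $1/\varepsilon$ and independent of the number of responses.

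**Borrowed techniques.** Our subproblem is a form of constraint aggregation (Ermoliev et al., 1997). Its accepted and rejected steps resemble the serious and null steps of bundle methods, and its orthogonal residuals resemble those of span-search methods (Drori & Taylor, 2020). The dimension bound uses Weierstrass-type division in a Banach algebra of power series (Grauert, 1972). The lower bound uses the Wishart argument of Braverman et al. (2020), the product symmetrization of games (see Gale et al., 1950), and a recursion modeled on shift-like polynomial automorphisms (Bedford & Pambuccian, 1998; Fornæss, 2004). Wu & Fang (2026) reduce Gaussian linear systems to unregularized matrix games. Here the difficulty is to fit a large linear system into an uncertainty set of fixed dimension.

## 2 PRELIMINARIES

**The robust game.** Fix a prompt with $m$ responses, a full-support reference $r\in\Delta_m$, and $\tau\in(0,1]$. Let $\mathcal U$ be a nonempty compact metric space and let $A:\mathcal U\to[0,1]^{m\times m}$ be continuous. The kernel is *reciprocal* if $A_{ij}(p)+A_{ji}(p)=1$ for all $i,j,p$. Define
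$$g(\pi):=\min_{p\in\mathcal U,\ \nu\in\Delta_m}\big\{\pi^\top A(p)\nu-\tau\,\mathrm{KL}(\pi\|r)+\tau\,\mathrm{KL}(\nu\|r)\big\},\qquad V^\star:=\max_{\pi\in\Delta_m}g(\pi).$$
For $\lambda\in\mathbb R^m$, let $\varphi(\lambda):=\tau\log\sum_i r_ie^{\lambda_i/\tau}$, and let $\pi_\lambda$ be the policy proportional to $(r_ie^{\lambda_i/\tau})_i$. We write $\|\xi\|_u^2:=\sum_iu_i\xi_i^2$ and use $\odot$ for the coordinatewise product.

**Joint laws.** Let $\mathcal Q$ be the set of probability laws $Q(dp,j)=\alpha_Q(dp)\nu_{Q,j}(p)$ on $\mathcal U\times[m]$. Put
$$s(Q):=\int A(p)\nu_Q(p)\,d\alpha_Q,\qquad \Psi(Q):=\int\mathrm{KL}(\nu_Q(p)\|r)\,d\alpha_Q,\qquad h(Q):=\tau\Psi(Q)+\varphi(s(Q)).$$
We use the following facts from Anonymous (2027, Theorem 3.1 and Section 3.1). The function $\Psi$ is convex and weakly lower semicontinuous, and $\min_Qh(Q)=V^\star$. For any minimizer $Q^\star$, the unique maximizer of $g$ is $\pi^\star=\pi_{s(Q^\star)}$. In particular, $\mathrm{Gap}(\pi,Q):=h(Q)-g(\pi)\ge V^\star-g(\pi)$.

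**Access model.** An algorithm knows $\mathcal U$, $r$ and $\tau$, and learns about $A$ through two kinds of *queries*:

- A *cost query* at $v\in\mathbb R^m$ returns the function $p\mapsto A(p)^\top v$.
- A *score query* at $Q\in\mathcal Q$ returns $s(Q)$.

These are the evaluations made by EJMP, which uses two of each per iteration. Allowing signed $v$ changes counts by at most a factor of two, since every vector is a linear combination of two policies. If $A(p)=A_0+\sum_{i=1}^dp_iA_i$, a query amounts to $d+1$ products with the matrices $A_i$ or their transposes. Other computation is not counted.

## 3 MOMENT MATCHING FOR THE JOINT GAME

### 3.1 A relaxation built from past queries

Let $\mathcal V\subseteq\mathbb R^m$ be the span of the cost queries made so far. For $v\in\mathcal V$, the number $v^\top s(Q)$ is known for every $Q$. The following convex program therefore needs no new query:
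$$\min\big\{\tau\Psi(Q)+\varphi(\lambda):\ Q\in\mathcal Q,\ \lambda\in[0,1]^m,\ v^\top s(Q)=v^\top\lambda\ \text{ for all }v\in\mathcal V\big\}.\tag{1}$$
Its minimum is attained by compactness. It is at most $V^\star$, because $(Q^\star,s(Q^\star))$ is feasible. We call $\xi:=s(Q)-\lambda$ the *residual* of a solution. It satisfies $\|\xi\|_\infty\le1$ and $\xi\perp\mathcal V$.

Residuals are governed by the best replies to $\pi^\star$. Define
$$\Lambda(p):=\log\sum_jr_je^{-[A(p)^\top\pi^\star]_j/\tau},\qquad \nu_{p,j}:=r_je^{-[A(p)^\top\pi^\star]_j/\tau-\Lambda(p)},\qquad \sigma(p):=\max_{\mathcal U}\Lambda-\Lambda(p).$$
Thus $\nu_p$ is the best reply in scenario $p$, and the *slack* $\sigma(p)$ vanishes exactly at the worst scenarios.

**Definition 1 (Active dimension).** $N(\delta)$ is the least dimension of a subspace $E\subseteq\mathbb R^m$ such that
$$\operatorname{dist}_\infty(A(p)\nu_p,E)\le\delta+2\sqrt{\sigma(p)}\qquad\text{for all }p\in\mathcal U.$$

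**Proposition 3.1 (Residuals are nearly low-dimensional).** *For every $\delta\ge0$ there is a subspace $E'$ of dimension at most $N(\delta)+2$ such that every residual $\xi$ of (1), for every $\mathcal V$, satisfies $\langle\pi^\star,\xi\rangle\ge0$ and*
$$\min_{y\in E'}\|\xi-y\|_{\pi^\star}\le\delta+3\sqrt{\langle\pi^\star,\xi\rangle/\tau}.$$

If $\mathcal V$ contains a policy close to $\pi^\star$, then $\langle\pi^\star,\xi\rangle$ is small. A residual is then either small, in which case $Q$ gives a descent direction for $h$, or nearly parallel to $E'$.

### 3.2 Accepted and rejected steps: algorithm and convergence

Given $\varepsilon\in(0,1/2]$, set
$$\eta:=\frac{\tau^4}{160000},\qquad n_0:=\lceil2/\eta\rceil,\qquad D:=\lceil3/\tau\rceil,\qquad \delta_j:=\frac{2^{-j}}{\tau},\qquad J:=\min\{j:\delta_j\le\varepsilon^2/8\}.$$
To *insert* a vector means to make a cost query at it and add it to $\mathcal V$.

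**Algorithm 1: Joint Moment Matching**

1. Set $\mathcal V=\{0\}$ and $\bar Q=\alpha\otimes r$ for any scenario law $\alpha$. Query $s(\bar Q)$, and update it by linearity from then on.
2. For each epoch $j=0,\dots,J-1$:
   - Set $w_j=\pi_{s(\bar Q)}$. If $j\ge D$, insert $w_j\odot\xi$ for every residual $\xi$ rejected in epoch $j-D$.
   - Repeat until $n_0$ steps of this epoch have been accepted:
     - Set $u=\pi_{s(\bar Q)}$ and insert $u$.
     - Solve (1) for $(Q,\lambda)$, query $s(Q)$, and set $\xi=s(Q)-\lambda$.
     - If $\|\xi\|_u\le200\sqrt{\delta_j}/\tau$, *accept*: set $\bar Q\leftarrow(\bar Q+\eta Q)/(1+\eta)$.
     - Otherwise *reject*: insert $w_j\odot\xi$.
3. Return $(\pi_{s(\bar Q)},\bar Q)$.

On an accepted step, $u$ undergoes the same entropic proximal update as the leader in EJMP. The new elements are the choice of $Q$ and the rejection test.

**Theorem 3.2 (Additive query bound).** *For every compact $\mathcal U$ and every continuous unit-range kernel, Algorithm 1 returns a pair with gap at most $\varepsilon$. Its number of queries is at most*
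$$1+2Jn_0+16D\big(N(\varepsilon/3)+2\big)=O\Big(\frac1{\tau^4}\log\frac1{\tau\varepsilon}+\frac{N(\varepsilon/3)}{\tau}\Big).$$

Each epoch halves a bound on $h(\bar Q)-V^\star$. The residuals rejected within an epoch are mutually orthogonal and close to $E'$, but the inner product changes between epochs. The delayed insertion repeats each residual once $w_j$ is much closer to $\pi^\star$. This lets us count all rejections in a single inner product.

**Remark 1 (Finite families).** The algorithm does not need to know $N$. With $K$ scenarios, $N(\delta)\le K$, so $O(K/\tau+\tau^{-4}\log(1/(\tau\varepsilon)))$ queries suffice. This also covers affine kernels on an interval, where only the two endpoints matter.

## 4 CONTINUOUS UNCERTAINTY: REDUCTION TO A LEVEL SET

Let $\mathcal U$ be a compact subset of a Euclidean space whose affine hull has dimension $d\ge2$, and let $A$ be affine. Taylor expansion of $p\mapsto\nu_p$ would give an active dimension of order roughly $\log^d(1/\delta)$. The worst scenarios, however, satisfy the analytic equation $\Lambda(p)=\max\Lambda$. Dividing the Taylor series by this equation removes one variable. The error made at the other scenarios is proportional to their slack, which Definition 1 allows.

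**Proposition 4.1 (Active dimension of affine families).** *There is a constant $C_d$, depending only on $d$, such that $N(\delta)\le C_d\,\tau^{-d}\log^{d-1}(1/\delta)$ for $0<\delta\le1/2$.*

Substituting this into Theorem 3.2 gives the main upper bound.

**Theorem 4.2 (Continuous-uncertainty convergence).** *Let $\mathcal U$ be compact with affine dimension $d\ge2$, and let $A$ be affine and unit-range. For all $m$, $r$, $\tau\in(0,1]$ and $\varepsilon\in(0,1/2]$, Algorithm 1 attains gap at most $\varepsilon$ using*
$$O\Big(\frac1{\tau^4}\log\frac1{\tau\varepsilon}\Big)+O_d\Big(\frac1{\tau^{d+1}}\log^{d-1}\frac1\varepsilon\Big)$$
*queries.*

**Remark 2 (Comparison with EJMP).** The guarantee for EJMP is $O((R+d\log(1/\varepsilon))/\varepsilon)$ queries. For fixed $d$ and $\tau$, Theorem 4.2 makes the dependence on $1/\varepsilon$ polylogarithmic and removes both $R$ and convexity. The EJMP bound can be smaller when $d$ is large, $\tau$ is small or $\varepsilon$ is moderate. Interleaving the two methods attains the smaller bound up to a factor of two. We have not optimized the dependence on $\tau$ or $d$. We also claim no improvement in running time: EJMP assumes exact integration over $\mathcal U$, and we assume exact solutions of (1).

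## 5 A MATCHING LOWER BOUND

### 5.1 An exponential family with a rich level set

To match Theorem 4.2, we need a level set that carries order $n^{d-1}$ independent directions at precision $e^{-O(n)}$.

**Proposition 5.1 (A sharp exponential family).** *For every $d\ge2$ there is $C_1>0$ such that, for all sufficiently large $n$, the following exist:*

- *an integer $K$ with $n^{d-1}/3\le K\le n^{d-1}$, and a compact convex set $\mathcal U\subset\mathbb R^d$ with nonempty interior;*
- *a positive probability vector $\rho$ on $n^{O_d(1)}$ indices $j$;*
- *vectors $z_j\in\mathbb R^d$ and $f_j\in\mathbb R^K$ with $\sum_j\rho_jz_j=0$, $\sum_j\rho_jf_j=0$, $\|f_j\|_2\le1$, and $|\langle p,z_j\rangle|\le1/10$ on $\mathcal U$.*

*They can be chosen so that*
$$F(v,z):=\max_{p\in\mathcal U}\Big\{\log\sum_j\rho_je^{\langle p,z_j\rangle+\langle f_j,v\rangle}-\langle p,z\rangle\Big\}$$
*satisfies $F(v,z)\ge F(0,0)+e^{-C_1n}\|v\|_2$ for all $v\in\mathbb R^K$ and $z\in\mathbb R^d$.*

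Imitating a monomial of degree $k$ by exponentials with bounded frequencies costs a factor $e^{O(k\log k)}$. Polynomials of degree $n$ on a sphere would therefore lose a power of $\log\log(1/\varepsilon)$. We instead build an algebraic hypersurface on which polynomials of degree $O(n^{(d-1)/d})$ already interpolate stably at $n^{d-1}$ points. We then deform it holomorphically into a level set of a positive exponential sum. The two-constants theorem shows that stable interpolation survives on half of the points.

### 5.2 Hiding a linear system in a reciprocal kernel

Taking $v=Wx-b$ turns $F$ into an exact penalty for a $K\times K$ linear system. We arrange that $x$ is a linear function of the policy and that each query reveals only two products with $W$.

**Theorem 5.2 (Lower bound).** *For every $d\ge2$ there is $c_d>0$ with the following property. Let $\tau\in(0,1]$ and $0<\varepsilon\le c_d\tau$. There are a compact convex $\mathcal U\subset\mathbb R^d$, a number of responses $m\le\log^{O_d(1)}(\tau/\varepsilon)$, and a reference $r$ for which the following holds. Suppose a randomized algorithm makes at most $T$ queries and, for every affine reciprocal unit-range kernel on $\mathcal U$, returns $\pi$ with $V^\star-g(\pi)\le\varepsilon$ with probability at least $1/2$. Then*
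$$T\ge c_d\log^{d-1}(\tau/\varepsilon).$$

## 6 CONCLUSION

For fixed $d\ge2$ and $\tau\in(0,1]$, robust NLHF with $d$-dimensional affine uncertainty has query complexity $\Theta(\log^{d-1}(1/\varepsilon))$, for both deterministic and randomized algorithms. A linear rate that is uniform in the number of responses is thus possible for $d=2$ and impossible for $d\ge3$. The optimal joint dependence on $\tau$, $d$ and $\varepsilon$ remains open.

## A PROOFS OF THE MAIN RESULTS

Auxiliary symbols are local to each subsection.

### A.1 Proof of Proposition 3.1: residuals

**An identity.** For any $Q\in\mathcal Q$ and $\lambda\in\mathbb R^m$, expanding the relative entropies gives
$$\tau\Psi(Q)+\langle\pi^\star,s(Q)\rangle=\tau\int\big[\mathrm{KL}(\nu_Q(p)\|\nu_p)-\Lambda(p)\big]d\alpha_Q,$$
$$\varphi(\lambda)-\langle\pi^\star,\lambda\rangle=\tau\,\mathrm{KL}(\pi^\star\|\pi_\lambda)-\tau\,\mathrm{KL}(\pi^\star\|r).$$
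The Gibbs variational formula gives $V^\star=-\tau\,\mathrm{KL}(\pi^\star\|r)-\tau\max\Lambda$. Hence
$$\tau\Psi(Q)+\varphi(\lambda)-V^\star+\langle\pi^\star,s(Q)-\lambda\rangle=\tau(I_1+I_2+I_3),\tag{2}$$
where
$$I_1:=\mathrm{KL}(\pi^\star\|\pi_\lambda),\qquad I_2:=\int\mathrm{KL}(\nu_Q(p)\|\nu_p)\,d\alpha_Q,\qquad I_3:=\int\sigma\,d\alpha_Q.$$
All three are nonnegative. A solution of (1) has objective at most $V^\star$, so it satisfies $I_1+I_2+I_3\le\langle\pi^\star,\xi\rangle/\tau$.

**Approximating the residual.** Take $E$ from Definition 1 and set $E':=E+\operatorname{span}\{\mathbf 1,s(Q^\star)\}$. For policies $\nu,\nu'$ we have $\|A(p)(\nu-\nu')\|_\infty\le\frac12\|\nu-\nu'\|_1$. The inequalities of Pinsker and Jensen then give
$$\operatorname{dist}_\infty(s(Q),E)\le\delta+\sqrt{I_2/2}+2\sqrt{I_3}.$$

Next let $y:=\log(\pi_\lambda/\pi^\star)$. Then $\lambda-\tau y\in E'$, and $\|y\|_\infty\le2/\tau$ because $\lambda$ and $s(Q^\star)$ lie in $[0,1]^m$. The inequality $e^t-1-t\ge t^2/(2+|t|)$ yields
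$$I_1=\sum_i\pi_i^\star(e^{y_i}-1-y_i)\ge\frac{\|y\|_{\pi^\star}^2}{2+2/\tau},$$
so $\|\tau y\|_{\pi^\star}\le2\sqrt{I_1}$. The distance from $\xi$ to $E'$ is therefore at most
$$\delta+2\sqrt{I_1}+\sqrt{I_2/2}+2\sqrt{I_3}\le\delta+3\sqrt{I_1+I_2+I_3}.\qquad\square$$

### A.2 Proof of Theorem 3.2: the additive query bound

Write $\Gamma:=(h(\bar Q)-V^\star)/\tau$ and $u=\pi_{s(\bar Q)}$. Identity (2) at $(\bar Q,s(\bar Q))$ gives
$$\|\sqrt u-\sqrt{\pi^\star}\|_2^2\le\mathrm{KL}(\pi^\star\|u)\le\Gamma.\tag{3}$$

**Accepted steps.** We claim that $\Gamma\le\delta_j$ throughout epoch $j$, and that $\Gamma\le\delta_J$ at the end. Initially $h(\bar Q)\le1$ and $V^\star\ge g(r)\ge0$, so $\Gamma\le\delta_0$.

After an accepted step the score is $(s(\bar Q)+\eta\xi+\eta\lambda)/(1+\eta)$. By convexity of $\Psi$ and $\varphi$, the new law $\bar Q^+$ satisfies
$$(1+\eta)h(\bar Q^+)\le\tau\Psi(\bar Q)+\varphi(s(\bar Q)+\eta\xi)+\eta V^\star.$$
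Since $u^\top\xi=0$, and $e^t\le1+t+t^2$ for $|t|\le1$,
$$\varphi(s(\bar Q)+\eta\xi)-\varphi(s(\bar Q))=\tau\log\sum_iu_ie^{\eta\xi_i/\tau}\le\frac{\eta^2\|\xi\|_u^2}{\tau}\le\frac{\tau\eta\delta_j}{4}.$$
Thus $\Gamma^+-\delta_j/4\le(\Gamma-\delta_j/4)/(1+\eta)$. As $(1+\eta)^{n_0}\ge3$, the epoch ends with $\Gamma\le\delta_j/2$. This proves the claim.

**The final gap.** The policy $u$ maximizes $\pi^\top s(\bar Q)-\tau\,\mathrm{KL}(\pi\|r)$. Hence $\tau\,\mathrm{KL}(u\|r)-\tau\,\mathrm{KL}(\pi^\star\|r)\le\frac12\|u-\pi^\star\|_1$. The function $g+\tau\,\mathrm{KL}(\cdot\|r)$ is $\frac12$-Lipschitz on $\Delta_m$ in $\ell_1$. By (3) and Pinsker's inequality,
$$\mathrm{Gap}(u,\bar Q)\le\tau\delta_J+\|u-\pi^\star\|_1\le\delta_J+\sqrt{2\delta_J}\le\varepsilon.$$

**A rejected residual is close to $E'$.** Let $\xi$ be rejected in epoch $j$. Put
$$b:=\|\xi\|_{w_j},\qquad x:=\sqrt{w_j}\odot\xi/b,\qquad y:=\sqrt{\pi^\star}\odot\xi/b.$$
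By (3) and $\|\xi\|_\infty\le1$, both $b$ and $\|\xi\|_u$ are within $\sqrt{\delta_j}$ of $\|\xi\|_{\pi^\star}$. Therefore
$$b\ge198\sqrt{\delta_j}/\tau,\qquad\|x-y\|_2\le1/198.$$
Every later residual is orthogonal to $w_j\odot\xi$, so the vectors $x$ of one epoch are orthonormal. In particular, each epoch terminates.

Using $u^\top\xi=0$ and Cauchy–Schwarz,
$$\langle\pi^\star,\xi\rangle=\langle\pi^\star-u,\xi\rangle\le\sqrt{\delta_j}\,(\|\xi\|_{\pi^\star}+\|\xi\|_u)\le3b\sqrt{\delta_j}\le\tau b^2/66.$$
Apply Proposition 3.1 with $\delta=\varepsilon/3$, which is at most $\sqrt{\delta_j}$ because $j<J$. Let $P$ be the Euclidean projector onto $\sqrt{\pi^\star}\odot E'$. Then
$$\|x-Px\|_2\le2/198+3/\sqrt{66}<0.38.\tag{4}$$

**A rejected residual is absorbed within $D$ epochs.** For $j<J$, let $P_j$ be the Euclidean projector onto $\{v/\sqrt{\pi^\star}:v\in\mathcal V\}$, where $\mathcal V$ is taken just after the delayed insertions of epoch $j$. Put $P_j:=I$ for $j\ge J$. The ranges are nested, so $\Pi_j:=P_{j+D}-P_j$ is an orthogonal projector. Since $\xi\perp\mathcal V$, we have $P_jy=0$.

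Suppose $j+D<J$ and write $w=w_{j+D}$. The range of $P_{j+D}$ contains $w\odot\xi/(b\sqrt{\pi^\star})$. Since $w_i/\pi_i^\star\le e^{2/\tau}\le2^D$, inequality (3) gives
$$\sum_i\frac{(w_i-\pi_i^\star)^2}{\pi_i^\star}\le(1+e^{1/\tau})^2\,\|\sqrt w-\sqrt{\pi^\star}\|_2^2\le4\delta_j.$$
Hence $\|y-P_{j+D}y\|_2\le2\sqrt{\delta_j}/b\le2/198$. The same bound is trivial if $j+D\ge J$. In both cases $\|x-\Pi_jx\|_2\le3/198$, and (4) gives $\|P\Pi_jx\|_2\ge1/2$.

**Counting.** By orthonormality, epoch $j$ has at most $4\|P\Pi_j\|_F^2=4\operatorname{tr}(P\Pi_j)$ rejections. Telescoping gives $\sum_{j<J}\Pi_j\preceq DI$. So there are at most $4D\operatorname{tr}P\le4D(N(\varepsilon/3)+2)$ rejections in total. An accepted step uses two queries. A rejected step uses at most four, including its delayed insertion. $\square$

### A.3 Proof of Proposition 4.1: the active dimension

**Coordinates.** Choose a $d$-simplex of maximal volume with vertices in $\mathcal U$, and use affine coordinates in which its vertices are $0,e_1,\dots,e_d$. Maximality gives $\mathcal U\subseteq[-1,1]^d$. Also $A(p)=A_0+\sum_ip_iA_i$, where each $A_i$ has entries in $[-1,1]$.

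Fix $p^\circ\in\mathcal U$ and write $p=p^\circ+\tau x$. Let $\mu:=\nu_{p^\circ}$ and $z_j:=-([A_i^\top\pi^\star]_j)_{i=1}^d\in[-1,1]^d$. Define
$$f(x):=(\mu_je^{\langle x,z_j\rangle})_{j\le m},\qquad Y(x):=\sum_jf_j(x),\qquad G(x):=Y(x)-e^{\sigma(p^\circ)}.$$
For $p\in\mathcal U$ we have $Y=e^{\Lambda(p)-\Lambda(p^\circ)}$, and so
$$\nu_p=f/Y,\qquad G/Y=1-e^{\sigma(p)}.\tag{5}$$

Let $v:=\max_i\sum_j\mu_jz_{ji}^2$. If $v=0$, then $\nu_p$ is constant and $N(\delta)\le d+1$. Assume $v>0$. For $|\gamma|\ge2$, the Taylor coefficients satisfy $|G_\gamma|\le\|f_\gamma\|_1\le v/\gamma!$. Moreover $G_{2e_i}=v/2$ for some $i$.

**A dominant monomial.** Let $S:=\binom{d+2}2$, and fix $t=t(d)$ with $t>2S^2\log(4S)$ and $e^t\ge8d^3$. Choose radii $\varrho_i$ with the $\log\varrho_i$ independent and uniform on $[-4t,-3t]$. Any two nonzero numbers among the $|G_\gamma|\varrho^\gamma$ with $|\gamma|\le2$ are within a factor $4S$ of each other with probability at most $2\log(4S)/t$. By a union bound we can fix radii for which no such pair is.

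Let $B=|G_\beta|\varrho^\beta$ be the largest of these numbers. Then $B\ge ve^{-8t}/2$. For a scalar or vector power series $H$, write $\|H\|:=\sum_\gamma\|H_\gamma\|_1\varrho^\gamma$. In both $G$ and $f$, the terms of degree at least three have norm at most $vd^3e^{-9t}\le B/4$. Consequently
$$\|G-G_\beta x^\beta\|\le B/2.\tag{6}$$

By Minkowski's inequality, the quadratic part of $f$ has norm
$$\frac12\sum_j\mu_j\Big(\sum_i\varrho_i|z_{ji}|\Big)^2\le\Big(\sum_i\varrho_i\sqrt{G_{2e_i}}\Big)^2\le B\Big(1+\frac d{\sqrt{4S}}\Big)^2\le3B.$$
Split $f=f^{\le1}+f^{\ge2}$ by degree. Then $\|f^{\ge2}\|\le13B/4$. Also $\|f^{\ge2}\|\le(\sum_i\varrho_i)^2\le1/2$.

**Division.** Any $H$ of finite norm can be written as $G_\beta x^\beta q_0+R_0$, where no monomial of $R_0$ is divisible by $x^\beta$ and $B\|q_0\|+\|R_0\|=\|H\|$. By (6), $H=q_0G+R_0+H_1$ with $\|H_1\|\le\|H\|/2$. Iterating from $H=f^{\ge2}$ gives
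$$f=f^{\le1}+qG+R,\qquad\|q\|\le7,\qquad\|R\|\le1,$$
where no monomial of $R$ is divisible by $x^\beta$. Each such monomial $x^\gamma$ has $\gamma_i<\beta_i$ for some $i$. Since $|\beta|\le2$, at most $2(n+1)^{d-1}$ of them have degree at most $n$.

Take $n=\lceil\log_2(1/\delta)\rceil$. Let $E_{p^\circ}$ be the span of the coefficients of $f^{\le1}$ and those of $R$ up to degree $n$. Its dimension is at most $d+1+2(n+1)^{d-1}$. If $\|x\|_\infty\le e^{-4t}/2$, then $Y\ge1/2$, and the omitted part of $R(x)$ has $\ell_1$ norm at most $2^{-n-1}$. By (5),
$$\operatorname{dist}_1(\nu_p,E_{p^\circ})\le\delta+7(e^{\sigma(p)}-1).\tag{7}$$

**Covering.** Cover $\mathcal U$ by $O_d(\tau^{-d})$ such neighborhoods, and set
$$E:=\operatorname{span}\{\mathbf 1\}+\sum_{p^\circ}\sum_{i=0}^dA_iE_{p^\circ}.$$
If $\sigma(p)\le1/16$, then $7(e^{\sigma(p)}-1)\le8\sigma(p)\le2\sqrt{\sigma(p)}$. The condition of Definition 1 then follows from (7) and $\|A(p)y\|_\infty\le\|y\|_1$. If $\sigma(p)>1/16$, then $\|A(p)\nu_p-\frac12\mathbf 1\|_\infty\le\frac12\le2\sqrt{\sigma(p)}$. The dimension of $E$ is as claimed. $\square$

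### A.4 Proof of Proposition 5.1: the sharp exponential family

Below, $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences. Write $p=(x,y)$ with $x\in\mathbb R^{d-1}$. Fix $\kappa=\kappa(d)\in(0,10^{-3})$ so small that
$$7\big((1-10\kappa)^{-d}-1\big)\le10^{-4},\qquad 200d\kappa^2\le10^{-4}.$$
Apply Lemma B.1. It gives a degree $k$, a polynomial $P=y+\sum_\gamma c_\gamma p^\gamma$, and $N=n^{d-1}$ points $(x^a,y^a)$. Note that $k\log k\le Cn$.

**A holomorphic deformation.** For $1\le|\gamma|\le k$ and $s\in\mathbb C$, put $a_\gamma:=(\kappa/|\gamma|)^{|\gamma|}$ and
$$\psi_{\gamma,s}(p):=\prod_i\Big[\frac{|\gamma|}{s}\big(e^{sp_i/|\gamma|}-1\big)+|\gamma|s\Big]^{\gamma_i}.$$
Set $\psi_{0,s}:=1$, $a_0:=1$, and $c_\gamma:=0$ for $|\gamma|=1$. With $B(p):=\sinh y+100\sum_{i=1}^d(\cosh p_i-1)$, define
$$G_s(p):=\frac{B(sp)}s+\sum_{1\le|\gamma|\le k}(c_\gamma+2sa_\gamma)\,\psi_{\gamma,s}(p).\tag{8}$$
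These functions are entire in $(s,p)$, with $\psi_{\gamma,0}=p^\gamma$ and $G_0=P$. For $|s|\le3$ and $\|p\|_\infty\le1$ we have $|\psi_{\gamma,s}(p)|\le(10|\gamma|)^{|\gamma|}$. The sum in (8) therefore has modulus at most $10^{-4}$ there.

For $|s|\le3$ and $|y|=10^{-3}$, it follows that $|G_s(x^a,y)-y|\le4\cdot10^{-4}$. By Rouché's theorem, $G_s(x^a,\cdot)$ has exactly one zero $y^a(s)$ in $|y|<10^{-3}$, and this zero is simple. It is thus holomorphic in $s$, real for real $s$, and equal to $y^a$ at $s=0$. Put $p^a(s):=(x^a,y^a(s))$.

**Interpolation survives.** Let $M(s)$ be the matrix $[\psi_{\gamma,s}(p^a(s))]$, with rows $a\le N$ and columns $|\gamma|\le k$. Its rows have norm at most $e^{Cn}$. So $\chi(s):=\det(M(s)M(s)^\top)$ is holomorphic and bounded by $e^{CnN}$ on $|s|<3$. By Lemma B.1, $M(0)$ has a right inverse of norm at most $e^{Cn}$, so $\chi(0)\ge e^{-CnN}$.

The two-constants theorem (Ransford, 1995, Section 4.3), applied on $\{|s|<3\}\setminus[1,2]$, states that
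$$|\chi(0)|\le\Big(\max_{[1,2]}|\chi|\Big)^{\theta}\Big(\sup_{|s|<3}|\chi|\Big)^{1-\theta}.$$
Here $\theta\in(0,1)$ is the harmonic measure of $[1,2]$ seen from $0$, an absolute constant. Hence some $s\in[1,2]$ has $\chi(s)\ge e^{-CnN}$. Fix this $s$.

Choose $N_1:=\lceil N/2\rceil$ rows of $M(s)$ that span maximal volume, and call their points $p^1,\dots,p^{N_1}$. Let $\delta$ be the distance from one chosen row to the span of the other chosen rows. By maximality, every row of $M(s)$ is within $\delta$ of that span. Gram–Schmidt gives
$$\sqrt{\chi(s)}\le e^{Cn(N_1-1)}\delta^{N-N_1+1},$$
so $\delta\ge e^{-Cn}$. The dual basis of the chosen rows now gives linear combinations $\ell_a$ of the $\psi_{\gamma,s}$, with coefficients at most $e^{Cn}$ in absolute value, such that $\ell_a(p^b)=\mathbf 1\{a=b\}$ for $a,b\le N_1$.

**Positivity.** Since $s\in[1,2]$, each $\psi_{\gamma,s}$ is a nonnegative combination of exponentials $e^{\langle p,z\rangle}$ with $\|z\|_1\le2$. So is $(B(sp)+100d)/s$. Also $c_\gamma+2sa_\gamma\ge a_\gamma$. With $Z_\star:=1+100d/s$, we can therefore write
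$$Z(p):=G_s(p)+Z_\star=\sum_j\zeta_je^{\langle p,z_j\rangle},\qquad\zeta_j>0,\qquad\|z_j\|_1\le2,$$
with $n^{O_d(1)}$ terms. Let $\mu_p(j):=\zeta_je^{\langle p,z_j\rangle}/Z(p)$.

For every $|\gamma|\le k$, the sum $Z-a_\gamma\psi_{\gamma,s}$ still has nonnegative coefficients, and $a_\gamma\ge e^{-Cn}$. So the coefficient of $e^{\langle p,z_j\rangle}$ in $\ell_a$ has absolute value at most $e^{Cn}\zeta_j$. As $Z(p^b)=Z_\star$, there are vectors $\omega_a=(\omega_{aj})_j$ with
$$\|\omega_a\|_\infty\le e^{Cn},\qquad\langle\mu_{p^b},\omega_a\rangle=\mathbf 1\{a=b\}\qquad(a,b\le N_1).\tag{9}$$

**The uncertainty set.** Let $\mathcal U:=\{Z\le Z_\star\}=\{G_s\le0\}$, a closed convex set. Direct substitution gives $B(sp)/s\ge1/200$ when $\|p\|_\infty=1/40$, and $B(sp)/s\le-1/500$ at $p=(0,-1/(100s))$. Hence $\mathcal U\subset(-1/40,1/40)^d$ and $\min Z\le Z_\star-10^{-3}$.

Translate coordinates so that a minimizer of $Z$, which is interior to $\mathcal U$, is the origin. Put $\rho:=\mu_0$. Then $\sum_j\rho_jz_j=0$, and $|\langle p,z_j\rangle|\le1/10$ on $\mathcal U$. Also $\sum_j\rho_je^{\langle p,z_j\rangle}=Z(p)/Z(0)$, so the maximum defining $F(0,0)$ is attained wherever $Z=Z_\star$.

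On $\mathcal U$ we have $\|\nabla Z\|_1\le2Z_\star$. Every point with $Z=Z_\star$ thus satisfies $c\le\|p\|_\infty\le1/20$. Choose such a point $p^0$ on the ray opposite to the mean of $p^1,\dots,p^{N_1}$, or anywhere on the level set if that mean is zero. Then there are probability weights with
$$\sum_{a=0}^{N_1}\alpha_ap^a=0,\qquad\alpha_1=\dots=\alpha_{N_1}\ge c/N.$$

**Sharp growth.** Impose on $\vartheta\in\mathbb R^{N_1}$ the $d+3$ linear conditions
$$\sum_a\vartheta_a=0,\qquad\sum_a\vartheta_ap^a=0,\qquad\sum_a\vartheta_a\langle\mu_{p^0},\omega_a\rangle=0,\qquad\sum_a\vartheta_a\langle\rho,\omega_a\rangle=0.$$
Let $K:=N_1-d-3$. Let $\Theta\in\mathbb R^{N_1\times K}$ have orthonormal columns that satisfy these conditions, and denote its rows by $\Theta_a$. Put $f_j:=\sum_a\omega_{aj}\Theta_a$, so that $\|f_j\|_2\le e^{Cn}$. The mean of $f_j$ is zero under $\rho$ and under $\mu_{p^0}$. By (9), it is $\Theta_a$ under $\mu_{p^a}$ for $a\ge1$.

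Set $\Theta_0:=0$ and $t_a:=\langle\Theta_a,v\rangle-\langle p^a,z\rangle$. Jensen's inequality under $\mu_{p^a}$ gives
$$F(v,z)\ge F(0,0)+\max_{0\le a\le N_1}t_a.$$
Since $\sum_a\alpha_at_a=0$, this maximum is at least $\alpha_1|t_b|$ for every $b\ge1$. The vectors $\Theta v$ and $(\langle p^a,z\rangle)_{a\ge1}$ are orthogonal, so $\sum_{a\ge1}t_a^2\ge\|v\|_2^2$. Therefore
$$F(v,z)\ge F(0,0)+cN^{-3/2}\|v\|_2.$$
Dividing all $f_j$ by $e^{Cn}$ completes the proof. $\square$

### A.5 Proof of Theorem 5.2: the lower bound

Take the objects of Proposition 5.1 with $n:=\lfloor\log(\tau/\varepsilon)/(2C_1+2)\rfloor$. This $n$ is large when $c_d$ is small. Put $\zeta:=e^{-(C_1+1)n}$, so that $\varepsilon\le\tau\zeta^2$.

**The kernel.** Let $X\in\mathbb R^{K\times K}$ and $\beta\in\mathbb R^K$ have independent standard Gaussian entries. Set $W:=K^{-4}X^\top X$ and $b:=\zeta K^{-4}\beta$.

The responses are pairs $(\iota,j)$, where $\iota=(i,\varsigma)\in[K]\times\{\pm1\}$. The reference is $r_{(\iota,j)}:=\rho_j/(2K)$. Define
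$$H_{\iota j}(p):=\langle p,z_j\rangle+\langle f_j,\varsigma We_i-b\rangle,\qquad A_{(\iota,j),(\iota',j')}(p):=\tfrac12-\tau H_{\iota j'}(p)+\tau H_{\iota'j}(p).$$
This kernel is affine and reciprocal. Let $\mathcal G$ be the event
$$\|X\|_F^2\le K^3,\qquad\|\beta\|_2\le K,\qquad\sigma_{\min}(X)\ge K^{-2}.$$
By Markov's inequality and Lemma B.2, $\Pr(\mathcal G)\to1$ as $n\to\infty$. On $\mathcal G$ and for large $n$, we have $|H_{\iota j}(p)|\le1/5$, so the kernel is unit-range.

**Simulating queries.** The part of $A(p)$ that involves $W$ is $\tau(F_2WF_1^\top-F_1WF_2^\top)$, where $F_1$ and $F_2$ are known matrices with rows $\varsigma e_i$ and $f_j$. This part does not depend on $p$. Given $\beta$, any cost or score query can therefore be answered with two products with $X^\top X$.

**A good policy solves the system.** For a policy $\pi$, let
$$x:=\mathbb E_\pi[\varsigma e_i],\qquad\bar z:=\mathbb E_\pi[z_j],\qquad\bar f:=\mathbb E_\pi[f_j].$$
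The opponent's Gibbs sum factors over $\iota'$ and $j'$. This gives $g(\pi)=\frac12-\tau\Phi(\pi)$, where
$$\Phi(\pi)=\mathrm{KL}(\pi\|r)+F(Wx-b,\bar z)+\langle\bar f,b\rangle+\log\Big(\frac1K\sum_i\cosh\,[W\bar f]_i\Big).$$
Pinsker's inequality gives $\mathrm{KL}(\pi\|r)\ge\frac12\|\bar f\|_2^2$, and the last term is nonnegative. By Proposition 5.1,
$$\Phi(\pi)\ge F(0,0)+e^{-C_1n}\|Wx-b\|_2-\tfrac12\|b\|_2^2.\tag{10}$$

On $\mathcal G$, the vector $x^\circ:=W^{-1}b$ has norm at most $\zeta K^5\le1/K$. So $\pi^\circ_{(\iota,j)}:=(1+\varsigma Kx_i^\circ)r_{(\iota,j)}$ is a policy. It has $x=x^\circ$, $\bar z=0$ and $\bar f=0$. Bounding KL by the $\chi^2$ divergence,
$$\Phi(\pi^\circ)\le F(0,0)+K\|x^\circ\|_2^2\le F(0,0)+K^{11}\zeta^2.$$
An $\varepsilon$-optimal policy has $\Phi(\pi)\le\Phi(\pi^\circ)+\zeta^2$. Since $\|b\|_2\le\zeta$ on $\mathcal G$, inequality (10) yields
$$\|X^\top X(x/\zeta)-\beta\|_2=\frac{K^4}{\zeta}\|Wx-b\|_2\le2K^{15}e^{-n}.\tag{11}$$

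**Contradiction.** Suppose $2T\le K-2$. Run the algorithm on the random kernel. If it exceeds its budget or fails to return a policy, which can happen only outside $\mathcal G$, return $r$. The vector $x/\zeta$ always has norm at most $1/\zeta$, and it satisfies (11) with probability at least $\Pr(\mathcal G)/2$.

Lemma B.2 bounds the same probability by $4K^{33/2}e^{-n}$, which tends to zero. For large $n$ this is a contradiction. Hence $T>(K-2)/2\ge c_d\log^{d-1}(\tau/\varepsilon)$. $\square$

## B AUXILIARY LEMMAS

### B.1 Low-degree interpolation on a hypersurface

The *mass* of a polynomial is the sum of the absolute values of its coefficients. Mass is submultiplicative.

**Lemma B.1.** *Fix $d\ge2$ and $\kappa\in(0,1)$, and let $y$ be the last coordinate of $p\in\mathbb R^d$. There is $C=C(d,\kappa)$ such that for every $n\ge2$ there are an integer $k\le Cn^{(d-1)/d}$ and:*

1. *a real polynomial $P(p)=y+\sum_{2\le|\gamma|\le k}c_\gamma p^\gamma$ with $|c_\gamma|\le(\kappa/|\gamma|)^{|\gamma|}$;*
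2. *$n^{d-1}$ points $p^a\in[-\kappa,\kappa]^d$ with $P(p^a)=0$;*
3. *real polynomials $\ell_a$ of degree at most $k$ and mass at most $e^{Cn}$, with $\ell_a(p^b)=\mathbf 1\{a=b\}$.*

*Proof.* **The recursion.** Let $q:=d-1$ and $\omega:=2^{1/q}$, and fix $\theta\in(2^{1/d},\omega)$. For a large constant $L$, set
$$t_i:=L(2\omega^i-\theta^i),\qquad\beta_i:=2e^{2t_i-t_{i+q}}=2e^{-L(2-\theta^q)\theta^i},\qquad D_i:=2^{1+i/d}.$$
The sequence $\theta^i$ grows faster than $D_i\log D_i$, and $t_{i+1}-t_i\ge L(\omega-1)$. We can thus choose $L=L(d,\kappa)$ so that, for all $i\ge0$,
$$4\beta_i\le2^{-i-1}(\kappa/D_i)^{D_i},\qquad t_{i+1}-t_i\ge\log2,\qquad e^{-t_i}\le\kappa.\tag{12}$$

Let $W_0,\dots,W_q$ be the coordinate functions, with $W_q=y$, and define
$$W_{i+d}:=W_{i+q}-\beta_iW_i^2=y-\sum_{l\le i}\beta_lW_l^2.$$
By induction, $W_i$ has no constant term, has degree at most $2^{i/d}$, and has mass at most $2$. A monomial of degree $j\ge2$ occurs in $W_l^2$ only if $D_l\ge j$. By (12), its coefficient in any $W_i$ is at most $(\kappa/j)^j$ in absolute value.

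The rescaled polynomials $w_i:=e^{t_i}W_i$ satisfy
$$w_{i+q}=2w_i^2+\lambda_iw_{i+d},\qquad0<\lambda_i:=e^{t_{i+q}-t_{i+d}}\le\tfrac12.\tag{13}$$
Let $I\ge q$ be the least integer with
$$2^{-\omega^I}(34e)^{qn}n^q\le\tfrac12.$$
Then $\omega^I\le Cn$, and so $2^{I/d}\le Cn^{q/d}$. Take $P:=W_{I+q}$, whose degree is at most $Cn^{q/d}$.

**The points.** Assign to $(w_0,\dots,w_{q-1})$ any value in the grid $\{0,\frac1{16n},\dots,\frac{n-1}{16n}\}^q$, and set $w_{I+q}=0$. Regard (13), for $0\le i<I$, as a fixed-point equation for real numbers $w_q,\dots,w_{I+q-1}$.

Put $B_i:=2^{-2-\omega^i}$. The assigned values satisfy $|w_i|\le B_i$. Also $2B_i^2+\frac12B_{i+d}\le B_{i+q}$, so the map sends the box $\{|w_i|\le B_i\}$ into itself. Brouwer's theorem gives a solution in this box.

At the point $(e^{-t_i}w_i)_{i=0}^q$, the polynomials $w_0,\dots,w_{I+q}$ take exactly these values, since they obey the same recursion. The $n^q$ grid values thus give points $p^a\in[-\kappa,\kappa]^d$ with $P(p^a)=0$ and $|w_i(p^a)|\le B_i$ for $i\le I+q$.

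**Reducing the degree.** A univariate Lagrange polynomial of the grid has mass at most
$$\max_{0\le l<n}\frac{(17n)^{n-1}}{l!\,(n-1-l)!}\le(34e)^n.$$
So the tensor-product Lagrange polynomials have mass at most $(34e)^{qn}$ in the variables $w_0,\dots,w_{q-1}$.

In each of them, repeatedly replace a factor $w_i^2$ with $i<I$ by $\frac12(w_{i+q}-\lambda_iw_{i+d})$. By (13), this does not change the polynomial as a function of $p$. It does not increase the mass in the formal variables $w_i$. It terminates because each replacement lowers the formal degree of the affected monomial.

Now discard every monomial that contains some $w_i$ with $i\ge I$. Such a monomial has absolute value at most $2^{-\omega^I}$ at every $p^b$. The remaining polynomials $\tilde\ell_a$ therefore satisfy
$$|\tilde\ell_a(p^b)-\mathbf 1\{a=b\}|\le1/(2n^q).\tag{14}$$
Each remaining monomial is square-free in $w_0,\dots,w_{I-1}$. As a polynomial in $p$, it has degree at most $\sum_{i<I}2^{i/d}\le Cn^{q/d}$. Its mass in $p$ is at most $\prod_{i<I}2e^{t_i}\le e^{Cn}$.

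By (14), the matrix $[\tilde\ell_a(p^b)]$ has an inverse whose absolute row sums are at most $2$. Applying this inverse to the $\tilde\ell_a$ gives the $\ell_a$. $\square$

### B.2 Hardness of Wishart linear systems

The following lemma is a high-accuracy variant of the argument of Braverman et al. (2020).

**Lemma B.2.** *Let $K\ge2$, and let $X\in\mathbb R^{K\times K}$ and $\beta\in\mathbb R^K$ have independent standard Gaussian entries.*

1. *For $t>0$, $\Pr(\sigma_{\min}(X)\le t)\le K^{3/2}t$.*
2. *Suppose a randomized algorithm sees $\beta$, makes at most $K-2$ adaptive products with $X^\top X$, and returns $x$ with $\|x\|_2\le B$ for a fixed finite $B$. Then $\Pr(\|X^\top Xx-\beta\|_2\le\delta)\le2K^{3/2}\delta$ for every $\delta>0$.*

*Proof.* **The least singular value.** If $\sigma_{\min}(X)\le t$, then some column is within $t\sqrt K$ of the span of the others. For each column, this distance is distributed as the absolute value of a standard Gaussian. A union bound proves the first claim.

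**One entry stays hidden.** Fix the algorithm's random seed. Add its output as a further query, then orthogonalize and pad. We may thus assume that the queries $v_1,\dots,v_{K-1}$ are orthonormal and that $x$ lies in their span.

In round $l$, reveal $Xv_l$. Then choose a unit vector $u_l\perp u_1,\dots,u_{l-1}$ with $Xv_l\in\operatorname{span}\{u_1,\dots,u_l\}$, and reveal $X^\top u_l$. The revealed data determine $X^\top Xv_l$. The success event $\mathcal S:=\{\|X^\top Xx-\beta\|_2\le\delta\}$ is therefore determined by $\beta$ and the revealed data.

Each revelation exposes one column or one row of the unrevealed block of $X$, in bases chosen from the past. By rotational invariance, the rest of that block remains conditionally standard Gaussian. Complete the two bases by $u_K$ and $v_K$. Then $\chi:=u_K^\top Xv_K$ is standard Gaussian and independent of $\mathcal S$. Moreover $X^\top u_K=\chi v_K$, so $\sigma_{\min}(X)\le|\chi|$. For $t\le1/2$, this gives
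$$\Pr(\mathcal S,\ \sigma_{\min}(X)\le t)\ge\Pr(\mathcal S)\,t/2.$$

**Success with a small singular value is rare.** Let $v$ be a unit eigenvector of $X^\top X$ for its least eigenvalue, chosen as a function of $X$. On the event above, $|\langle v,\beta\rangle|\le\delta+Bt^2$. Since $\beta$ is independent of $X$, the first claim bounds the probability of that event by $K^{3/2}t(\delta+Bt^2)$. Compare the two bounds, divide by $t$, and let $t\downarrow0$. $\square$
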